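\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{On the number of basis networks in adaptive multitask neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinitely wide adaptive multitask neural network with $B$ basis networks is a multitask Gaussian Process with a Cross-Coregionalization kernel. K, Bharti and Rai observed that with $B=T$ such a model can do as well on $T$ tasks as learning each task separately. We determine how far this number can be lowered. For independent tasks with arbitrary kernels, the worst-case ratio between the risk of the best such model and the risk of single-task learning is $T/(2B^2)$, up to an additive constant. Thus $\Theta(\sqrt T)$ basis networks are necessary and sufficient for a constant ratio, and we show that $T^{1/2+\varepsilon}$ of them bring the ratio down to $1+o(1)$. The saving requires both tied hidden weights and correlated output weights, even though the tasks are independent. If either is missing, as in the Linear Model of Coregionalization, the ratio is $T/(2B)$ up to an additive constant. For arbitrarily related tasks, $\Omega(T)$ basis networks are necessary. Our constructions use Strassen's degeneration of the matrix multiplication tensor and nearly complete Ruzsa--Szemer\'edi graphs.
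\end{abstract}

\section{Introduction}

A multitask model is useful when its tasks have something in common. When they do not, it can predict worse than a collection of single-task models, which is called negative transfer. Since one rarely knows in advance which case holds, a multitask model should be flexible enough to handle unrelated tasks well.

K, Bharti and Rai~\cite{kbr} studied this issue through the correspondence between wide Bayesian neural networks and Gaussian Processes (GP)~\cite{neal}. They showed that a network with one shared feature extractor converges to a multitask GP~\cite{bonilla} with an Intrinsic Coregionalization Model (ICM) kernel, which gives all tasks the same input kernel. They then proposed an adaptive network with $B$ feature extractors, called basis networks. Its limit has a Linear Model of Coregionalization (LMC) kernel or, more generally, a Cross-Coregionalization (CC) kernel. For $T$ tasks and $B=T$, they noted that an LMC kernel can match single-task learning and that a CC kernel can equal any multitask kernel.

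In this work, we ask what can be guaranteed when $B<T$. The prior of $T$ independent tasks can then no longer be represented in general. Nevertheless, its risk can be matched with about $\sqrt T$ basis networks. In our constructions each task reads from one basis network, which also holds the features of many other tasks. The weights are correlated so that these foreign features enter different tasks with the same few coefficients, and estimating those coefficients costs little. Our contributions are the following:

\begin{itemize}
\item For independent tasks, we show that the worst-case risk ratio of CC kernels lies between $T/(2B^2)$ and $T/(2B^2)+17/8$.
\item We construct a CC kernel with $T^{1/2+\varepsilon}$ basis networks that differs from the true kernel by a term of negligible rank. It gives risk ratio $1+o(1)$.
\item We show that the ratio lies between $T/(2B)$ and $T/(2B)+2$ if the basis networks have independent hidden weights, or if the tasks have uncorrelated output weights.
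\item For arbitrarily related tasks, we show that the ratio is $(1+o(1))\,T^2/(2B^2)$ as $T/B\to\infty$. In this case the choice $B=T$ of~\cite{kbr} is optimal up to a constant factor.
\end{itemize}

\section{Notations}

We write $[T]=\{1,\dots,T\}$ and denote the standard basis of $\R^T$ by $e_1,\dots,e_T$. A multitask kernel $K$ is a positive semidefinite (PSD) kernel with values in $\R^{T\times T}$. We write $K=\sum_{j=1}^r g_jg_j^\top$ if $K(x,x')=\sum_j g_j(x)g_j(x')^\top$, and call the least such $r$ the rank of $K$. The tasks are independent if $K=\diag(k_1,\dots,k_T)$ for scalar kernels $k_t$.

For a scalar function $\psi$, the function $e_t\otimes\psi$ equals $\psi$ on task $t$ and zero on the other tasks. On a set of $N$ inputs, we identify $\R^T$-valued functions with vectors in $\R^T\otimes\R^N$, and kernels with PSD matrices. The PSD order is $\preceq$ and the Frobenius norm is $\|\cdot\|_F$.

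For a PSD matrix $A$, let $\df(A)=\tr A(I+A)^{-1}$. For PSD matrices $A$ and $A'$,
\begin{equation}\label{eq:df}
\df(A)\le\min\{\rank A,\ \tr A\},\qquad \df(A+A')\le\df(A)+\df(A').
\end{equation}
The second inequality holds because $(I+A+A')^{-1}$ is dominated by both $(I+A)^{-1}$ and $(I+A')^{-1}$.

\section{Basis Networks and Negative Transfer}

In this section, we review the closest earlier results and the ideas that we borrow.

\subsection{Multitask Kernels}
The guarantees for $B=T$ appear in the appendix of~\cite{kbr}. Li and Kontar~\cite{li} studied a related count for convolution processes. Under conditions on the smoothing kernels, they proved that $T$ latent functions are necessary and sufficient for the model to decouple exactly into $T$ independent GPs. Ashton and Sollich~\cite{ashton} analyzed learning curves for ICM kernels, and kernels beyond LMC are studied in~\cite{alvarez,huusari}. We are not aware of earlier bounds on the excess risk as a function of $B$.

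\subsection{Purification Rank, Matrix Multiplication and Induced Matchings}
The least $B$ for which a given matrix is a CC kernel is the real version of its purification rank. For diagonal matrices this is a PSD rank~\cite{cuevas}. The identity matrix of size $T$ has PSD rank $T$ (see~\cite{lee}), so exact representation of independent tasks can require $B=T$.

The scaling in Claim~\ref{cl:strassen} is the one with which Strassen~\cite{strassen} degenerated the matrix multiplication tensor to a large diagonal tensor; see also~\cite{kmz}. Section~\ref{sec:rs} uses the nearly complete Ruzsa--Szemer\'edi graphs~\cite{rs} of Alon, Moitra and Sudakov~\cite{ams}. Confining unwanted signals to a small subspace is the idea behind interference alignment~\cite{cadambe}. What is new here is the conversion of these objects into network priors, the resulting risk bounds, and the matching lower bounds.

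\section{Adaptive Multitask Networks and Their Risk}

\subsection{Architecture and Priors}
The adaptive network of~\cite{kbr}, with $B$ basis networks of width $H$, computes
\[
f_t(x)=\sum_{c=1}^B\sum_{j=1}^H v^c_{jt}\,h^c(x,U^c_j).
\]
We allow each $h^c$ to be any feature extractor that is square integrable in its weights. The tuples $(U^1_j,\dots,U^B_j)$ are Gaussian and i.i.d.\ over $j$. The output weights $(v^c_{jt})_{c,t}$ are i.i.d.\ $\mathcal N(0,\Omega/H)$ over $j$, independently of the hidden weights. As $H\to\infty$, the network converges to a zero mean GP with kernel
\begin{equation}\label{eq:cc}
S_{tt'}(x,x')=\sum_{c,c'=1}^B\Omega^{cc'}_{tt'}\,G^{cc'}(x,x'),\qquad
G^{cc'}(x,x')=\E\big[h^c(x,U^c)\,h^{c'}(x',U^{c'})\big].
\end{equation}
We consider three classes of such kernels.
\begin{itemize}
\item \emph{CC kernels} are all kernels of the form~\eqref{eq:cc}. In particular, the hidden weights of different basis networks may be tied.
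\item \emph{Untied kernels} are those with $U^1,\dots,U^B$ independent. For $c\ne c'$ they have $G^{cc'}(x,x')=\mu_c(x)\mu_{c'}(x')$, where $\mu_c(x)=\E\, h^c(x,U^c)$. This class contains all LMC kernels with $B$ components.
\item \emph{Uncorrelated kernels} are those with $\Omega^{cc'}_{tt'}=0$ whenever $t\neq t'$.
\end{itemize}
The network prior written down in~\cite{kbr} is untied. The statement there that $B=T$ yields every multitask kernel needs arbitrary cross-kernels $G^{cc'}$, and so concerns the full CC class.

\subsection{Risk Ratio}
Fix $N$ inputs. Let $f\sim\mathcal N(0,K)$ collect the values of the $T$ true tasks at these inputs, and suppose we observe $y=f+\zeta$ with independent noise $\zeta\sim\mathcal N(0,I)$. A model with kernel $S$ has posterior mean $W_Sy$, where $W_S=S(I+S)^{-1}$. Its risk is
\begin{equation}\label{eq:risk}
R(S,K)=\E\|W_Sy-f\|^2=\|(I-W_S)K^{1/2}\|_F^2+\|W_S\|_F^2 .
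\end{equation}
The Bayes risk is $R(K,K)=\df(K)$. For independent tasks, this is the total risk of $T$ single-task GPs, each using its correct kernel. The \emph{risk ratio} of a class of kernels is
\[
\rho(T,B)=\sup_{N}\ \sup_{K\ne0}\ \inf_{S}\ \frac{R(S,K)}{\df(K)},
\]
where $S$ ranges over the class and $K$ over the kernels of independent tasks. We write $\rho^{\rm all}$ when $K$ ranges over all multitask kernels. As in~\cite{kbr}, the hyperparameters are assumed to be chosen optimally.

\begin{theorem}\label{thm:main}
Let $1\le B\le T$ and $q=\lceil T/B\rceil$. Then
\begin{align}
\frac{T}{2B^2}&\le\rho_{\rm CC}(T,B)\le\frac{q}{2B}+2\le\frac{T}{2B^2}+\frac{17}{8},\label{eq:a}\\
\frac{T}{2B}&\le\rho_{\rm untied}(T,B),\ \rho_{\rm uncorr}(T,B)\le\frac{T}{2B}+2,\label{eq:b}\\
\frac{T^2}{2B^2}&\le\rho^{\rm all}_{\rm CC}(T,B)\le\frac{q(q+1)}{2}+1.\label{eq:c}
\end{align}
\end{theorem}

For example, take $10{,}000$ independent tasks and $100$ basis networks. The ratio is at most $2.5$ for CC kernels and at least $50$ for LMC kernels. The next result removes the remaining constant factor, using slightly more basis networks.

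\begin{theorem}\label{thm:rs}
For every $\varepsilon\in(0,1/2)$ there is $\gamma>0$ such that the following holds for all sufficiently large $T$, with $B=\lfloor T^{1/2+\varepsilon}\rfloor$.
\begin{enumerate}
\item[(i)] Let $K=\diag(k_1,\dots,k_T)$ have finite rank $M$, on any input space. There is a CC kernel $S=K+J$ with $B$ basis networks such that $J$ is PSD, $\rank J\le T^{-\gamma}M$, and $S_{tt}(x,x)\le\sum_u k_u(x,x)$ for all $t$ and $x$.
\item[(ii)] Suppose also that $k_t(x,x)\le1$ for all $t$ and $x$. For any sequence of $n$ input--task pairs, the laws $p_K$ and $p_S$ of the noisy observations under the two priors satisfy
\[
\mathrm{KL}(p_K\,\|\,p_S)\le\tfrac12\,T^{-\gamma}M\log(1+nT).
\]
\item[(iii)] $\rho_{\rm CC}(T,B)\le1+2T^{-\gamma/2}$.
\end{enumerate}
\end{theorem}

By the chain rule, the divergence in (ii) is the total excess log-loss of predicting each observation from the earlier ones. It therefore concerns prediction at new inputs, and one kernel $S$ serves for all inputs and sample sizes. The exponent $1/2$ is optimal by~\eqref{eq:a}.

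\section{Sharing Basis Networks among Tasks}

In this section, we define the priors used in all our constructions. We then prove the upper bounds of Theorem~\ref{thm:main}.

\subsection{Priors from Sharing Schemes}
Suppose that each task $t$ has features $\psi_{t,1},\psi_{t,2},\dots$, finitely many of which are nonzero. A \emph{sharing scheme} gives each task two scalars $\alpha_t,\beta_t$ and three labels: an output label $a(t)$, a hidden label $b(t)$, and a basis network $c(t)\in[B]$. Define
\begin{equation}\label{eq:g}
g_{abi}=\sum_{\substack{t,u:\ a(t)=a,\ b(u)=b,\\ c(t)=c(u)}}\alpha_t\,\beta_u\ e_t\otimes\psi_{u,i}.
\end{equation}

\begin{claim}[Sharing schemes give CC kernels]\label{cl:scheme}
The kernel $S=\sum_{a,b,i}g_{abi}g_{abi}^\top$ is a CC kernel with $B$ basis networks. If $a(\cdot)$ and $b(\cdot)$ are injective, it is both untied and uncorrelated.
\end{claim}

\begin{proof}
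We describe one hidden unit and omit its index $j$. Let $U_{b,i}$ and $\xi_a$ be independent standard Gaussians. Give all basis networks the same weights $U$, and set
\[
h^c(x,U)=\sum_{u:\,c(u)=c}\beta_u\sum_i U_{b(u),i}\,\psi_{u,i}(x),\qquad
v^c_t=H^{-1/2}\,\mathbf 1\{c=c(t)\}\,\alpha_t\,\xi_{a(t)} .
\]
This unit contributes $H^{-1/2}\sum_{a,b,i}\xi_aU_{b,i}\,g_{abi}$ to $f$. The products $\xi_aU_{b,i}$ are uncorrelated and have unit variance, so the kernel is $S$. If $b(\cdot)$ is injective, different basis networks use disjoint sets of coordinates of $U$. If $a(\cdot)$ is injective, different tasks have independent output weights.
\end{proof}

\subsection{Risk of a Scaled Prior}
We will take $\alpha_t$ and $\beta_t$ to be powers of a parameter $\theta\to\infty$. We say that a finite sum $S_\theta=\sum_jg_j(\theta)g_j(\theta)^\top$ \emph{covers} a PSD matrix $K_0$ \emph{at cost} $r$ if
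\begin{itemize}
\item all but at most $r$ of the vectors $g_j(\theta)$ tend to zero, and
\item the range of $K_0$ lies in the span of vectors of the form $\lim\theta^{-\kappa}g_j(\theta)$ with $\kappa>0$.
\end{itemize}

\begin{claim}[The cost bounds the risk ratio]\label{cl:cover}
Suppose that every kernel $K_0$ of independent tasks is covered at cost $D\rank K_0$ by kernels from a given class. Then that class has $\rho\le D+1$. If this holds for every multitask kernel $K_0$, then $\rho^{\rm all}\le D+1$.
\end{claim}

\begin{proof}
Write $K=K_0+K_1$, where $K_0$ is the part of the spectral decomposition with eigenvalues above $D$. If $K$ is block diagonal, so is $K_0$. Let $S_\theta$ cover $K_0$ at cost $D\rank K_0$, and put $W=W_{S_\theta}$. By~\eqref{eq:df},
\[
\|W\|_F^2\le\df(S_\theta)\le D\rank K_0+o(1).
\]
Since $g_jg_j^\top\preceq I+S_\theta$, we have $\|(I-W)g_j\|^2\le g_j^\top(I+S_\theta)^{-1}g_j\le1$. Also, $I-W$ is a contraction. Hence $(I-W)z\to0$ whenever $z=\lim\theta^{-\kappa}g_j$ with $\kappa>0$, and so $(I-W)K_0^{1/2}\to0$. The contribution of $K_1$ to the first term of~\eqref{eq:risk} is at most $\tr K_1$. Summing over the eigenvalues $\lambda$ of $K$, we obtain
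\[
\limsup_{\theta\to\infty}R(S_\theta,K)\le\sum_\lambda\min\{\lambda,D\}\le(D+1)\sum_\lambda\frac{\lambda}{1+\lambda}=(D+1)\df(K).\qedhere
\]
\end{proof}

\subsection{Independent Tasks with $O(\sqrt T)$ Basis Networks}
Let $K_0$ be a kernel of independent tasks whose $t$-th block has rank $m_t$. Order the tasks so that $m_1\ge\dots\ge m_T$. Write the $t$-th block as $\sum_{i\le m_t}\psi_{t,i}\psi_{t,i}^\top$, and set $\psi_{t,i}=0$ for $i>m_t$. Let $n_i=|\{t:m_t\ge i\}|$. Then $\psi_{t,i}\neq0$ exactly when $t\le n_i$, and $\sum_in_i=\rank K_0$.

\begin{claim}[Upper bound for CC kernels]\label{cl:strassen}
CC kernels cover $K_0$ at cost $\big(1+\frac q{2B}\big)\rank K_0$.
\end{claim}

\begin{proof}
Write $t=b(t)B+c(t)$ with $0\le b(t)<q$ and $c(t)\in[B]$. Set
\[
a(t)=c(t)-b(t),\qquad \alpha_t=\theta^{\,2c(t)a(t)-c(t)^2},\qquad \beta_t=\theta^{\,2c(t)b(t)} .
\]
Put $j=a+b$. Since $2ca-c^2+2cb=j^2-(j-c)^2$, equation~\eqref{eq:g} becomes
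\begin{equation}\label{eq:strassen}
g_{abi}=\sum_c\theta^{\,j^2-(j-c)^2}\ e_{(c-a)B+c}\otimes\psi_{bB+c,\,i}.
\end{equation}
The sum runs over those $c\in[B]$ for which both task indices lie in $[T]$. In particular, it involves only $c\ge a$.

Fix a task $t$ and take $a=a(t)$ and $b=b(t)$, so that $j=c(t)\ge1$. The term $c=j$ has a strictly larger exponent than all others, and both of its task indices equal $t$. Thus $\theta^{-j^2}g_{abi}\to e_t\otimes\psi_{t,i}$. These limits span the range of $K_0$.

Now fix $i$. We count the pairs $(a,b)$ for which $g_{abi}$ does not tend to zero. Let $q_i=\lceil n_i/B\rceil$ and $w_b=\min\{B,\,n_i-bB\}$. A nonzero term in~\eqref{eq:strassen} requires $b<q_i$ and $a\le c\le w_b$, hence $j\le w_b+b$. If $j\le0$, every exponent $2cj-c^2$ is negative and $g_{abi}\to0$. So for each $b<q_i$ at most $w_b+b$ values of $a$ remain. The count is at most
\[
\sum_{b=0}^{q_i-1}(w_b+b)=n_i+\frac{q_i(q_i-1)}2\le n_i\Big(1+\frac q{2B}\Big),
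\]
because $q_i\le q$ and $q_i-1\le n_i/B$. Summing over $i$ proves the claim.
\end{proof}

Claims~\ref{cl:cover} and~\ref{cl:strassen} give $\rho_{\rm CC}\le q/(2B)+2$. The last inequality of~\eqref{eq:a} follows from $q\le(T+B-1)/B$ and $(B-1)/(2B^2)\le1/8$.

\subsection{Restricted Priors and Related Tasks}

\begin{claim}[The remaining upper bounds]
The upper bounds in~\eqref{eq:b} and~\eqref{eq:c} hold.
\end{claim}

\begin{proof}
Keep $c(t)$ as above. Let $\ell(t)=\lceil t/B\rceil$, $\alpha_t=\theta^{1-2\ell(t)}$ and $\beta_t=\theta^{2\ell(t)}$.

For~\eqref{eq:b}, take $a(t)=b(t)=t$, so that the kernel is untied and uncorrelated. Then
\[
g_{tui}=\mathbf 1\{c(t)=c(u)\}\ \theta^{1+2\ell(u)-2\ell(t)}\ e_t\otimes\psi_{u,i}.
\]
The vectors $\theta^{-1}g_{tti}$ span the range of $K_0$. For given $u$ and $i$, at most $\ell(u)$ of the vectors $g_{tui}$ fail to tend to zero. The function $\ell$ is nondecreasing and has average $(q+1)/2$ on $[qB]$, so $\sum_{u\le n_i}\ell(u)\le n_i(q+1)/2$. Claim~\ref{cl:cover} applies with $D=(q+1)/2\le T/(2B)+1$.

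For~\eqref{eq:c}, write an arbitrary $K_0$ of rank $m$ as $\sum_{i\le m}\psi_i\psi_i^\top$, with $\psi_i=\sum_te_t\otimes\psi_{t,i}$. Take $a(t)=b(t)=\ell(t)$. Then $g_{abi}$ is $\theta^{1+2b-2a}$ times a fixed vector, so it tends to zero unless $a\le b$. Moreover, $\sum_a\theta^{-1}g_{aai}=\psi_i$. Claim~\ref{cl:cover} applies with $D=q(q+1)/2$.
\end{proof}

\section{Lower Bounds on the Risk Ratio}

In this section, we complete the proof of Theorem~\ref{thm:main}. The hard independent tasks are simple. They are linear networks, evaluated at orthonormal inputs, which differ only in the covariance of their first layer weights.

\subsection{Arbitrary Output Weights}
We use the following standard facts about semialgebraic sets~\cite[Section 2.8 and Theorem 9.3.2]{bcr}. The closure of a semialgebraic set is semialgebraic and has the same dimension. Its image under a semialgebraic map is semialgebraic and has no larger dimension. If all fibres of that map have dimension at most $k$, then the dimension of the set exceeds that of its image by at most $k$.

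We identify a subspace $V$ with its orthogonal projector $P_V$. The $m$-dimensional subspaces of $\R^N$ then form a semialgebraic set of dimension $m(N-m)$.

\begin{claim}[Counting parameters]\label{cl:dim}
We have $\rho_{\rm CC}\ge T/(2B^2)$, $\rho_{\rm untied}\ge T/(2B)$ and $\rho^{\rm all}_{\rm CC}\ge T^2/(2B^2)$.
\end{claim}

\begin{proof}
On $N$ inputs, a CC kernel is a polynomial function of a symmetric $BT\times BT$ matrix $\Omega$ and a symmetric $BN\times BN$ matrix $G$. An untied kernel is a polynomial function of $\Omega$, the $B$ symmetric matrices $G^{cc}$, and the $B$ vectors $\mu_c$. The map $S\mapsto W_S$ is rational. Hence the matrices $W_S$ of a class lie in a closed semialgebraic set $\mathcal W$ of dimension at most $\nu$, where for fixed $T$ and $B$,
\[
\nu=\tfrac12B^2N^2+O(N)\quad\text{(CC)},\qquad \nu=\tfrac12BN^2+O(N)\quad\text{(untied)}.
\]

Let $D$ be any number larger than the risk ratio, so $D>1$. Let $m\ge1$ and $N=\lceil2Dm\rceil$. Consider the subspaces $V=\bigoplus_te_t\otimes V_t$, where each $V_t\subset\R^N$ has dimension $m$. For $s>0$, the kernel $K=sP_V$ describes independent tasks and has $\df(K)<Tm$. Therefore some $W\in\mathcal W$ satisfies
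\[
s\,\|(I-W)P_V\|_F^2+\|W\|_F^2\le DTm.
\]
These matrices are bounded, so they have a limit point as $s\to\infty$. It follows that every such $V$ occurs in the semialgebraic set
\[
\mathcal Z=\big\{(W,V):\ W\in\mathcal W,\ \ \|W\|_F^2\le DTm,\ \ WP_V=P_V\big\}.
\]
Thus $\dim\mathcal Z\ge Tm(N-m)$.

Now fix a $W$ that occurs in $\mathcal Z$, and let $F=\ker(I-W)$. Applying $W$ to an orthonormal basis of $F$ shows that $\dim F\le\|W\|_F^2\le DTm$. Let $F_t=\{z:e_t\otimes z\in F\}$, so that $\sum_t\dim F_t\le\dim F$. A pair $(W,V)$ lies in $\mathcal Z$ exactly when $V_t\subset F_t$ for all $t$. The set of such $V$ has dimension
\[
\sum_tm(\dim F_t-m)\le(D-1)Tm^2 .
\]
Therefore $Tm(N-m)\le\nu+(D-1)Tm^2$, which gives
\[
\nu\ge Tm(N-Dm)\ge DTm^2 .
\]
Divide by $m^2$ and let $m\to\infty$. We get $2B^2D^2\ge DT$ for CC kernels and $2BD^2\ge DT$ for untied kernels. These are the first two bounds.

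For $\rho^{\rm all}_{\rm CC}$, let $V$ range over all $Tm$-dimensional subspaces of $\R^{TN}$. They form a set of dimension $T^2m(N-m)$. Those contained in a given $F$ form a set of dimension at most $(D-1)T^2m^2$. The same argument gives $\nu\ge DT^2m^2$, and hence $2B^2D\ge T^2$.
\end{proof}

\subsection{Uncorrelated Output Weights}
Uncorrelated kernels still have about $B^2N^2/2$ parameters, so counting gives only $T/(2B^2)$ for them. The stronger bound comes from positivity. We use a basis of maximal volume, also known as a barycentric spanner~\cite{ak}.

\begin{claim}[Uncorrelated kernels]\label{cl:uncorr}
We have $\rho_{\rm uncorr}\ge T/(2B)$.
\end{claim}

\begin{proof}
Fix $D>\rho_{\rm uncorr}$ and $\tau>0$. Take $N=T$, and let the $t$-th block of $K$ be $s\,e_te_t^\top$, where $s$ is so large that
\begin{equation}\label{eq:s}
(1+B^3\tau)\sqrt{DT/s}<1/T .
\end{equation}
Since $\df(K)<T$, there is an uncorrelated kernel $S=\diag(S_1,\dots,S_T)$ with
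\begin{equation}\label{eq:unc}
R(S,K)=\sum_t\Big(s\,\|(I+S_t)^{-1}e_t\|^2+\|W_{S_t}\|_F^2\Big)\le DT .
\end{equation}
Here $S_t=\Phi(A_t)$, where $A_t=(\Omega^{cc'}_{tt})_{c,c'}$ is a PSD matrix of size $B$ and $\Phi(A)=\sum_{c,c'}A_{cc'}G^{cc'}$. The linear map $\Phi$ preserves the PSD order, because $\Phi(zz^\top)$ is the second moment matrix of $\sum_cz_ch^c$.

Let $r_t$ be the number of eigenvalues of $S_t$ above $\tau$. Relabel tasks and inputs together so that $r_1\le\dots\le r_T$. We show that $Br_j\ge j$ for every $j$.

Write each $A_t$ with $t\le j$ as a sum of $B$ matrices $zz^\top$. Among all these vectors $z$, choose a basis $z_1,\dots,z_k$ of their span that has maximal volume; here $k\le B$. By Cramer's rule, every $z$ has coefficients in $[-1,1]$ in this basis. The Cauchy--Schwarz inequality then gives $zz^\top\preceq B\sum_lz_lz_l^\top$, and so
\[
S_t\preceq B^2\sum_{l=1}^k\Phi(z_lz_l^\top)\qquad\text{for all }t\le j.
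\]
Each $\Phi(z_lz_l^\top)$ is dominated by some $S_u$ with $u\le j$, so it has at most $r_j$ eigenvalues above $\tau$. If $Br_j<j$, some unit vector $w\in\operatorname{span}(e_1,\dots,e_j)$ is orthogonal to all the corresponding eigenvectors. It satisfies $w^\top S_tw\le B^3\tau$ for all $t\le j$. Choose $t\le j$ with $w_t^2\ge1/T$. By the Cauchy--Schwarz inequality and~\eqref{eq:unc},
\[
\frac1T\le w_t^2\le\big(w^\top(I+S_t)w\big)\big(e_t^\top(I+S_t)^{-1}e_t\big)\le(1+B^3\tau)\sqrt{DT/s},
\]
which contradicts~\eqref{eq:s}.

Thus $r_j\ge j/B$ for all $j$, and~\eqref{eq:unc} gives
\[
DT\ge\Big(\frac\tau{1+\tau}\Big)^2\sum_jr_j\ge\Big(\frac\tau{1+\tau}\Big)^2\frac{T^2}{2B}.
\]
Letting $\tau\to\infty$ proves the claim, and with it Theorem~\ref{thm:main}.
\end{proof}

\section{Matching Single-Task Learning with $T^{1/2+\varepsilon}$ Basis Networks}\label{sec:rs}

The priors of Claim~\ref{cl:strassen} become flat as $\theta\to\infty$, so they lose the shrinkage of the true prior. In this section, we prove Theorem~\ref{thm:rs} with a scheme that needs no scaling.

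\subsection{Priors from Induced Matchings}
The following is a bipartite form of the construction of Alon, Moitra and Sudakov~\cite[Section 2.1]{ams}. The appendix gives a short proof.

\begin{claim}[A nearly complete union of induced matchings]\label{cl:ams}
Let $L\ge2$ and $d\ge1$ be integers, $p=L^d$ and $\delta=2e^{-2d/L^4}$. There is a set $E\subset[p]^2$ with $|E|\ge(1-\delta)p^2$, and a colouring of $E$ with at most $24^dp$ colours, such that
\begin{equation}\label{eq:induced}
\text{if $(a,b'),(a',b)\in E$ have the same colour and $(a,b)\in E$, then $a=a'$ and $b=b'$.}
\end{equation}
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:rs}(i)]
Fix an even $L$ with $L^\varepsilon\ge24$, and let $\gamma=1/(2L^4\ln L)$. Let $p=L^d$ be the least power of $L$ with $p\ge2\sqrt T$. Then $p\le2L\sqrt T$, there are at most $p^{1+\varepsilon}$ colours, and $\delta\le2T^{-2\gamma}$. For large $T$ we therefore have $4\delta\le T^{-\gamma}$ and $p^{1+\varepsilon}+p/2\le B$.

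Call a column $b\in[p]$ \emph{good} if at most $2\delta p$ of the pairs $(a,b)$ lie outside $E$. By Markov's inequality, at least $p/2$ columns are good. Each of them contains at least $p/2$ elements of $E$, since $\delta\le1/4$.

Write $k_t=\sum_{i\le m_t}\psi_{t,i}\psi_{t,i}^\top$ with $m_t=\rank k_t$, so that $\sum_tm_t=M$. Sort the tasks by decreasing rank, and cut them into consecutive batches $0,1,2,\dots$ of size $p/2$, the last of which may be smaller. There are at most $p/2$ batches, since $T\le p^2/4$.

Take all $\alpha_t=\beta_t=1$. Each task in batch $0$ gets three labels that no other task uses. Each batch $l\ge1$ gets its own good column $b_l$, and its tasks are placed on distinct elements of $E$ in that column. A task $t$ placed on $(a,b)$ has $a(t)=a$ and $b(t)=b$, and $c(t)$ is the colour of $(a,b)$. This scheme uses at most $B$ basis networks. Let $S$ be its kernel, given by Claim~\ref{cl:scheme}.

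Let $(a,b)\in E$, and consider a term $(t,u)$ of~\eqref{eq:g}. The tasks $t$ and $u$ are placed on $(a,b(t))$ and $(a(u),b)$, which have the same colour. By~\eqref{eq:induced}, both are placed on $(a,b)$, so $t=u$. Hence $g_{abi}=e_t\otimes\psi_{t,i}$ if a task $t$ is placed on $(a,b)$, and $g_{abi}=0$ if none is. Together with batch $0$, these vectors contribute exactly $K$ to $S$.

The remaining vectors have $(a,b)\notin E$, and they contribute a PSD kernel $J$. Such a vector is nonzero only if $b=b_l$ for some $l\ge1$ and $i$ is at most the largest rank in batch $l$. That rank is at most the average rank in batch $l-1$. Therefore
\[
\rank J\le\sum_{l\ge1}2\delta p\cdot\frac2p\sum_{t\in\text{batch }l-1}m_t\le4\delta M\le T^{-\gamma}M .
\]
Finally, \eqref{eq:induced} with $b'=b$ shows that tasks of the same colour lie in different columns. It follows that $S_{tt}=\sum_{u:\,c(u)=c(t)}k_u$, which gives the bound on $S_{tt}(x,x)$.
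\end{proof}

\subsection{Log-loss and Risk}

\begin{proof}[Proof of Theorem~\ref{thm:rs}(ii)]
Let $K$, $J$ and $S$ now denote the Gram matrices at the $n$ pairs. We have $K\preceq S$ and $\tr J\le\tr S\le nT$. Hence
\begin{align*}
2\,\mathrm{KL}(p_K\,\|\,p_S)&=\tr\big[(I+S)^{-1}(I+K)\big]-n+\log\frac{\det(I+K+J)}{\det(I+K)}\\
&\le\log\det\big(I+J^{1/2}(I+K)^{-1}J^{1/2}\big)\le(\rank J)\log(1+nT).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rs}(iii)]
Let $\eta=T^{-\gamma/2}$. Write $K=K_0+K_1$, where $K_0$ is the part of the spectral decomposition with eigenvalues above $\eta$. Part (i), applied to $K_0$, gives $S=K_0+J$ with $\rank J\le\eta^2\rank K_0$. Since $K\preceq S+K_1$, equations~\eqref{eq:risk} and~\eqref{eq:df} give
\[
R(S,K)\le R(S,S)+\tr K_1=\df(S)+\tr K_1\le\df(K_0)+\eta^2\rank K_0+\tr K_1 .
\]
By the choice of $K_0$, we have $\eta\rank K_0\le(1+\eta)\df(K_0)$ and $\tr K_1\le(1+\eta)\df(K_1)$. Since $\df(K_0)+\df(K_1)=\df(K)$ and $\eta\le1$, we conclude that $R(S,K)\le(1+2\eta)\df(K)$.
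\end{proof}

\subsection{Some Observations}
It was shown in~\cite{kbr} that, for fixed hyperparameters, wide networks share information between tasks only through correlated output weights. Comparing~\eqref{eq:a} with~\eqref{eq:b} shows that these correlations have a second use. They reduce the number of basis networks from order $T$ to order $\sqrt T$ when the tasks have no information to share.

The proof of Theorem~\ref{thm:rs} shows how this happens. The marginal prior of task $t$ is the sum of the kernels of all tasks in its basis network, and an average basis network serves at least $T^{1/2-\varepsilon}$ tasks. Each task on its own is thus badly misspecified. Jointly, however, all the unwanted components lie in a space of dimension at most $T^{-\gamma}M$.

The lower bounds remain true if the model may also tune a separate noise variance for each task. In Claim~\ref{cl:dim} this adds $T$ parameters, and the proof does not use the symmetry of $W$. In Claim~\ref{cl:uncorr} it amounts to rescaling each $A_t$.

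\section{Conclusion and Future Work}
We have determined, up to an additive constant, the worst-case risk ratio of an adaptive multitask network with $B$ basis networks on $T$ independent tasks. The requirement $B=T$ of~\cite{kbr} can be lowered to about $\sqrt T$, and no further. No such saving is possible with untied basis networks, with uncorrelated output weights, or for arbitrarily related tasks.

These results concern what the model can achieve with the best hyperparameters. They count basis networks, whose sizes we have not restricted, and they bound the risk summed over tasks. It would be useful to have guarantees for every individual task, and to know when the hyperparameters can be learned from data. We also leave open whether $O(\sqrt T)$ basis networks can achieve a fixed ratio below $2$.

\begin{thebibliography}{99}
\bibitem{ams} N.~Alon, A.~Moitra and B.~Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. \emph{J. Eur. Math. Soc.}, 15, 2013. arXiv:1111.0253.
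\bibitem{alvarez} M.~A. \'Alvarez, L.~Rosasco and N.~D. Lawrence. Kernels for vector-valued functions: a review. \emph{Found. Trends Mach. Learn.}, 4(3):195--266, 2012.
\bibitem{ashton} S.~R.~F. Ashton and P.~Sollich. Learning curves for multi-task Gaussian process regression. In \emph{NIPS}, 2012. arXiv:1211.0439.
\bibitem{ak} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 74(1):97--114, 2008.
\bibitem{bcr} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{bonilla} E.~V. Bonilla, K.~M.~A. Chai and C.~K.~I. Williams. Multi-task Gaussian process prediction. In \emph{NIPS 20}, 2008.
\bibitem{cadambe} V.~R. Cadambe and S.~A. Jafar. Interference alignment and degrees of freedom of the $K$-user interference channel. \emph{IEEE Trans. Inf. Theory}, 54(8):3425--3441, 2008.
\bibitem{cuevas} G.~De las Cuevas, N.~Schuch, D.~P\'erez-Garc\'ia and J.~I. Cirac. Purifications of multipartite states: limitations and constructive methods. \emph{New J. Phys.}, 15, 2013. arXiv:1308.1914.
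\bibitem{huusari} R.~Huusari and H.~Kadri. Entangled kernels -- beyond separability. \emph{J. Mach. Learn. Res.}, 22, 2021. arXiv:2101.05514.
\bibitem{kbr} Karthikeyan K, S.~K. Bharti and P.~Rai. On the relationship between multitask neural networks and multitask Gaussian Processes. arXiv:1912.05723, 2019.
\bibitem{kmz} S.~Kopparty, G.~Moshkovitz and J.~Zuiddam. Geometric rank of tensors and subrank of matrix multiplication. arXiv:2002.09472, 2020.
\bibitem{lee} T.~Lee, Z.~Wei and R.~de Wolf. Some upper and lower bounds on PSD-rank. arXiv:1407.4308, 2014.
\bibitem{li} M.~Li and R.~Kontar. On negative transfer and structure of latent functions in multi-output Gaussian processes. arXiv:2004.02382, 2020.
\bibitem{neal} R.~M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.
\bibitem{rs} I.~Z. Ruzsa and E.~Szemer\'edi. Triple systems with no six points carrying three triangles. \emph{Colloq. Math. Soc. J\'anos Bolyai}, 18:939--945, 1978.
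\bibitem{strassen} V.~Strassen. Relative bilinear complexity and matrix multiplication. \emph{J. Reine Angew. Math.}, 375/376:406--443, 1987.
\end{thebibliography}

\appendix

\section{Proof: A Nearly Complete Union of Induced Matchings}
We prove Claim~\ref{cl:ams}, following the geometric argument of~\cite{ams}. Identify $[p]$ with $[L]^d$. Let $\mu$ be the mean of $\|a-b\|^2$ for independent uniform $a,b\in[L]^d$, and let
\[
E=\big\{(a,b):\ \big|\,\|a-b\|^2-\mu\,\big|\le d\big\}.
\]
The quantity $\|a-b\|^2$ is a sum of $d$ independent terms in $[0,L^2]$. Hoeffding's inequality gives $|E|\ge(1-\delta)p^2$.

Say that two distinct pairs $(a,b'),(a',b)\in E$ \emph{conflict} if $a+b'=a'+b$ and $\|a-a'\|^2\le2d$. An integer vector $z$ with $\|z\|^2\le2d$ has $\|z\|_1\le2d$. The number of such vectors is therefore at most
\[
\sum_{z\in\mathbb Z^d}2^{\,2d-\|z\|_1}=12^d .
\]
So each pair conflicts with fewer than $12^d$ others, and we can greedily assign $12^d$ tags so that conflicting pairs have different tags. The colour of a pair consists of its tag and the sum of its two entries. There are at most $12^d(2L)^d=24^dp$ colours.

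Suppose that $(a,b'),(a',b)\in E$ have the same colour and that $(a,b)\in E$. Put $z=a-a'=b-b'$. Then $a-b'=(a-b)+z$ and $a'-b=(a-b)-z$. By the parallelogram law,
\[
\|z\|^2=\tfrac12\|a-b'\|^2+\tfrac12\|a'-b\|^2-\|a-b\|^2\le(\mu+d)-(\mu-d)=2d .
\]
If $z\ne0$, the two pairs would conflict while having the same tag. Hence $z=0$, which proves~\eqref{eq:induced}. \qed

\end{document}
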